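# Beyond the Restart Rate: Tight Bounds for Differentially Private Heavy-Tailed Optimization with Tsybakov Noise Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $(\varepsilon,\delta)$-differentially private stochastic convex optimization with $n$ samples in dimension $d$. The gradients have a bounded $k$-th moment, and the population risk satisfies the Tsybakov Noise Condition (TNC) with exponent $\theta>1$. Let $a_d=n^{-1/2}+(\sqrt d/(n\varepsilon))^{(k-1)/k}$. Xu et al. (2025) obtained the excess risk $\tilde O(a_d^{\theta/(\theta-1)})$ for smooth losses. For smooth losses with a unique population minimizer, and $n\varepsilon$ sufficiently large, we show that the minimax rate is

$$\tilde\Theta\Big(a_1^{\frac{\theta}{\theta-1}}\,(a_d/a_1)^{1+\min\{\frac1{\theta-1},\frac k{k-1}\}}\Big).$$

The earlier rate is therefore optimal when $\theta\ge2-1/k$. Below this threshold we improve it polynomially, and the dependence on $d$ stays sublinear however close $\theta$ is to $1$. For arbitrary optimal sets we obtain a polynomial improvement when $\theta<\frac32-\frac1{2k}$. For $k=2$ the minimax rate holds without smoothness.

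## 1 Introduction

Learning algorithms are often trained on personal records, and differential privacy (DP) [10] is the standard way to limit what their output reveals. For DP Stochastic Convex Optimization (DP-SCO), the optimal rates for general convex losses are now known even when the gradients are heavy-tailed [2, 17].

Faster rates are possible when the population risk grows like the $\theta$-th power of the distance to its minimizers. This is the Tsybakov Noise Condition. The known $(\varepsilon,\delta)$-DP methods [1, 25, 26] repeatedly restart a convex solver, which raises its rate to the power $\theta/(\theta-1)$. Its dimension factor is raised to the same power, so the exponent of $d$ diverges as $\theta\to1$. The high-dimensional lower bounds in these papers need $\theta\ge2$. We therefore ask:

**What is the optimal excess risk of heavy-tailed DP-SCO under TNC with $1<\theta<2$, and does restarting attain it?**

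Let $G^k$ bound the $k$-th gradient moment and let $\lambda$ be the TNC constant. Write

$$q=\frac1{\theta-1},\qquad \kappa=\frac k{k-1},\qquad a_d=\frac1{\sqrt n}+\Big(\frac{\sqrt d}{n\varepsilon}\Big)^{1/\kappa},$$

$$\mathcal R(\gamma)=\frac{G^{q+1}}{\lambda^q}\,a_1^{q+1}\Big(\frac{a_d}{a_1}\Big)^{1+\min\{q,\gamma\}}.$$

The restart rate is $\mathcal R(\infty)$. We make three contributions, summarized in Table 1.

1. For smooth losses we achieve $\tilde O(\mathcal R(\kappa))$ when the minimizer is unique, and $\tilde O(\mathcal R(2\kappa))$ for arbitrary optimal sets. Both bounds hold with high probability and need no uniform Lipschitz constant.
2. We prove the lower bound $\tilde\Omega(\mathcal R(\kappa))$ under $(\varepsilon,\delta)$-DP for every $\theta>1$. It holds already for linear losses with a unique minimizer.
3. For $k=2$ and a unique minimizer, we attain $\tilde O(\mathcal R(\kappa))$ without smoothness.

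**Table 1.** Excess risk up to logarithmic factors. The bound marked † is for zero-concentrated DP (zCDP).

| | Upper bound | Lower bound | Assumption besides TNC |
|---|---|---|---|
| [1, 25] | $\mathcal R(\infty)$ | $\mathcal R(\infty)$ for $\theta\ge2$ | Lipschitz ($k=\infty$) |
| [26] | $\mathcal R(\infty)$ | $\mathcal R(\infty)$† for $\theta\ge2$ | smooth; large Lipschitz constant and $2k$-th moment, or $\varepsilon=\tilde O(n^{-1/2})$ |
| This paper | $\mathcal R(\kappa)$ | $\mathcal R(\kappa)$ for all $\theta>1$ | smooth, unique minimizer |
| This paper | $\mathcal R(2\kappa)$ | $\mathcal R(\kappa)$ for all $\theta>1$ | smooth |
| This paper | $\mathcal R(\kappa)$ | $\mathcal R(\kappa)$ for all $\theta>1$ | $k=2$, unique minimizer |

## 2 Related Work

**DP-SCO with Heavy-tailed Data.** Following Lowy and Razaviyayn [17], Asi, Liu and Tian [2] obtained the near-optimal convex rate. We use their solver, as well as their idea of discarding samples with a large Lipschitz constant. Lowy [16] recently treated pure DP. These works do not cover growth faster than quadratic.

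**Loss functions with TNC.** Ramdas and Singh [24] studied the non-private rates. Asi, Levy and Duchi [1] and Su, Hu and Wang [25] treated private Lipschitz problems. For $\theta<2$, the pure-DP lower bound of [1] is one-dimensional, and higher dimensions are left open there. The closest work is that of Xu et al. [26], whose Theorems 3 and 7 give the rate that we improve.

**Tools.** Our algorithms use propose-test-release [9] and Kirszbraun's theorem [15]. Lipschitz extensions are an established tool in privacy [14], and extending a map from a net is a classical approximation device [3]. Section 6 uses sample-and-aggregate [19] with a Huber aggregator, as in [27]. The lower bound combines fingerprinting [5] in its score form [6], Fourier features [23], Kashin's theorem [13] and wiretap coset codes [20].

## 3 Preliminaries

**Definition 1 (DP [10]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in O)\le e^\varepsilon\mathbb P(\mathcal A(S')\in O)+\delta$ for every event $O$ and all datasets $S,S'$ that differ in one entry. Such datasets are called neighbors.

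Let $\mathcal W\subset\mathbb R^d$ be compact and convex with diameter $D$. Every loss $f(\cdot,x)$ is convex and differentiable on an open convex set containing $\mathcal W$. Given $n$ i.i.d. samples, we seek $w\in\mathcal W$ with small excess risk $F(w)-F^*$, where $F=\mathbb Ef(\cdot,x)$ and $F^*=\min_{\mathcal W}F$. The optimal set is $\mathcal W_*$. Norms are Euclidean, $\mathbb B$ denotes a closed ball and $\Pi$ a projection. A loss is $\alpha$-smooth if its gradient is $\alpha$-Lipschitz on $\mathcal W$.

**Definition 2 (TNC).** $F$ is $(\theta,\lambda)$-TNC if $F(w)-F^*\ge\lambda\operatorname{dist}(w,\mathcal W_*)^\theta$ on $\mathcal W$.

**Assumption 1.** For an integer $k\ge2$, the quantity $L(x)=\max_{w\in\mathcal W}\|\nabla f(w,x)\|$ satisfies $\mathbb EL(x)^k\le G^k$.

The parameter $G$ is called $\tilde r_k$ in [26]. Throughout, $n\ge4$, $\varepsilon\le1$, $\sqrt d\le n\varepsilon$ and $\delta,\beta\in(0,\frac12]$, where $\beta$ is the failure probability. We put $\ell=\log(10n/(\delta\beta))$. Constants may depend on $\theta$ and $k$, and $\tilde O$ hides constant powers of $\ell$.

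**Normalization.** Measure $w$ in units of $(G/\lambda)^q$ and $f$ in units of $G^{q+1}/\lambda^q$. Then $G=\lambda=1$, and the smoothness becomes $\alpha G^{q-1}/\lambda^q$. All algorithms and proofs use these units. Since $F$ is now $1$-Lipschitz, TNC gives

$$\operatorname{dist}(w,\mathcal W_*)\le1\quad\text{and}\quad F(w)-F^*\le1\qquad\text{for all }w\in\mathcal W.\tag{1}$$

**Lemma 1 ([2, Theorem 1]).** Under Assumption 1, for every $\rho>0$, $z\in\mathcal W$ and $R>0$ there is a $\rho$-zCDP algorithm $\mathrm{Solve}(z,R)$ on $m$ samples with the following guarantee. With probability at least $1-e^{-\ell}$, it minimizes $F$ over $\mathcal W\cap\mathbb B(z,R)$ to within $BR$, where

$$m^{-1/2}\le B=\tilde O\big(m^{-1/2}+(\sqrt d/(m\sqrt\rho))^{1/\kappa}\big).$$

Unless stated otherwise we take $\rho=\varepsilon^2/(16\ell)$, which gives $(\varepsilon,\delta)$-DP [4].

Next, let $T$ map datasets to $\mathbb R^d$ and let $\Delta>0$. Call $S$ *unstable* if $\|T(S)-T(S')\|>\Delta$ for some neighbor $S'$. Let $h(S)$ be the Hamming distance from $S$ to the unstable datasets.

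**Lemma 2 (Propose-test-release [9]).** There is an $(\varepsilon,\delta)$-DP algorithm $\mathrm{PTR}(T,\Delta)$ such that, whenever $h(S)\ge4\ell/\varepsilon$, its output is within $24\Delta\ell\sqrt d/\varepsilon$ of $T(S)$ with probability at least $1-2e^{-\ell}$.

## 4 Smooth Loss Case

A restart method adds $d$-dimensional noise first and applies TNC afterwards. We reverse this order. TNC first yields an accurate non-private estimate of a minimizer. We then make this estimate stable and add noise to it.

For smooth losses with $\theta<2$, the optimal set is the face of $\mathcal W$ exposed by the gradient at the optimum. The map from a gradient to its face is discontinuous. On the gradients compatible with TNC, however, it oscillates little over short distances. These gradients need not form a convex set, so we use a local form of Kirszbraun's theorem.

**Lemma 3.** Let $r,s>0$, $X\subseteq\mathbb R^d$ and $\psi:X\to\mathbb R^d$. Suppose that $\|\psi(g)-\psi(g')\|\le r$ whenever $\|g-g'\|\le14s$. Then there is $\Psi:\mathbb R^d\to\mathbb R^d$ such that, for every $g\in X$, the map $\Psi$ is $(r/s)$-Lipschitz on $\mathbb B(g,s)$ and sends this ball into $\mathbb B(\psi(g),3r)$.

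For a batch size $m$ and a sufficiently large absolute constant $c_0$, set

$$s=c_0\ell\big(m^{-1/2}+(m\varepsilon)^{-1/\kappa}\big),\quad C=(8/s)^{\frac1{k-1}},\quad r_0=(30s)^q,\quad \Lambda=3+\frac{72C\ell\sqrt d}{sm\varepsilon}.$$

Let $E(g)=\arg\min_{w\in\mathcal W}\langle g,w\rangle$ and $e_g(w)=\langle g,w\rangle-\min_{\mathcal W}\langle g,\cdot\rangle$. Call $g$ *sharp* if

$$e_g(w)\ge15s\operatorname{dist}(w,E(g))\quad\text{for all }w\in\mathcal W\text{ with }\operatorname{dist}(w,E(g))\ge r_0.$$

Sharpness does not depend on the data. Put $\nu=1$ if the minimizer is promised to be unique, and $\nu=2$ otherwise.

> **Algorithm 1: Stable$(z,R)$**, on a batch $S$ of size $m$.
>
> 1. If $\nu=1$, let $X$ consist of the sharp $g$ for which $E(g)$ is a single point, and let $r=r_0$. If $\nu=2$, let $X$ consist of the sharp $g$ with $\operatorname{dist}(z,E(g))\le R$, and let $r=\sqrt{2Rr_0}$.
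> 2. Obtain $\Psi$ from Lemma 3 applied to $\psi(g)=\Pi_{E(g)}(z)$.
> 3. Let $\hat F_S(w)=\frac1m\sum_{x\in S}f(w,x)\mathbf 1\{L(x)\le C\}$, and let $w_0$ be its least-norm minimizer over $\mathcal W$.
> 4. Iterate $w_{j+1}=\Pi_{\mathcal W}\Psi(\nabla\hat F_S(w_j))$. Let $T(S)$ be the limit, or $z$ if there is none.
> 5. Return the projection of $\mathrm{PTR}(T,3Cr/(sm))$ onto $\mathcal W$.

**Lemma 4.** Algorithm 1 is well defined and $(\varepsilon,\delta)$-DP. Suppose that Assumption 1 and TNC hold with $\theta<2$, that every loss is $\alpha$-smooth with $6\alpha r\le s$, and that $R\ge\max\{r_0,\operatorname{dist}(z,\mathcal W_*)\}$. Then the output is within $\Lambda r$ of $\mathcal W_*$ with probability at least $1-3e^{-\ell}$. The statement also holds for any larger value of $r_0$.

> **Algorithm 2: Iterated Localization.**
>
> 1. Let $I=\lceil q\log_2n\rceil+2$ and $m=\lfloor n/(I+1)\rfloor$. Each call below uses a fresh batch of size $m$.
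> 2. In *restart mode*, let Step be Solve and $R_{\rm stop}=(2^\theta B)^q$. In *stable mode*, let Step be Stable and $R_{\rm stop}=8\Lambda^\nu r_0$.
> 3. Start from any $z\in\mathcal W$ and $R=1$. While $R\ge R_{\rm stop}$, set $z\leftarrow\mathrm{Step}(z,R)$ and $R\leftarrow R/2$.
> 4. Return $\hat w=\mathrm{Solve}(z,R)$.

**Theorem 1.** Algorithm 2 is $(\varepsilon,\delta)$-DP. Under Assumption 1 and $(\theta,\lambda)$-TNC with $\theta>1$, each of the following holds with probability at least $1-\beta$.

(i) In restart mode, $F(\hat w)-F^*\le\tilde O(\mathcal R(\infty))$. This equals $\tilde O(\mathcal R(\nu\kappa))$ when $q\le\nu\kappa$.

(ii) Suppose that $q>\nu\kappa$, that every loss is $\alpha$-smooth, and that

$$\frac{\alpha G^{q-1}}{\lambda^q}\,a_1^{q/\nu-1}\le\ell^{-c}\tag{2}$$

for a suitable constant $c=c(\theta,k)$. Then in stable mode,

$$F(\hat w)-F^*\le\tilde O(\mathcal R(\nu\kappa))=\tilde O\Big(\frac{G^{q+1}}{\lambda^q}\,a_d^{q+1}\Big(\frac{a_1}{a_d}\Big)^{q-\nu\kappa}\Big).$$

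**Remark 1.** Part (i) is the usual restart argument [12, 1, 25] applied to Lemma 1. The new result is part (ii), which gains the factor $(a_1/a_d)^{q-\nu\kappa}$. Since $q/\nu>1$, condition (2) only asks that $n\varepsilon$ be large. It does not involve $d$, and it always holds for linear losses. Since $a_d/a_1\le d^{1/(2\kappa)}$, the dimension costs at most a factor $d^{1-1/(2k)}$ when $\nu=1$.

**Example.** Let $\mathcal W$ be the unit $\ell_\theta$ ball with $1<\theta<2$, and suppose that $\nabla F(e_1)=-4\lambda e_1$. On $\mathcal W$ we have $\|w-e_1\|^\theta\le\|w-e_1\|_\theta^\theta\le4(1-w_1)$, so $F$ is $(\theta,\lambda)$-TNC with a unique minimizer. For $k=2$ and $\theta=6/5$, the restart rate is $d^{3/2}/(n\varepsilon)^3$. Theorem 1 gives $d^{3/4}/(n\varepsilon)^3$.

With a unique minimizer it is enough to know a lower bound on $\theta$, as in [26].

**Corollary 1.** For $\nu=1$, a single $(\varepsilon,\delta)$-DP algorithm attains both bounds of Theorem 1 without knowing $\theta$ or $\lambda$, given a constant $\bar\theta\in(1,\theta]$.

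## 5 Lower Bounds

**Theorem 2.** Let $\theta>1$, $k\ge2$, $G,\lambda>0$ and $\delta\le1/n$, and let $f(w,x)=-\langle w,x\rangle$. There are a polytope $\mathcal W\subset\mathbb R^d$ and a finite family of boundedly supported distributions with the following properties.

- Each distribution satisfies Assumption 1 and $(\theta,\lambda)$-TNC with a unique minimizer.
- Every $(\varepsilon,\delta)$-DP algorithm $\mathcal A$ with values in $\mathcal W$ satisfies, for one of these distributions,

$$\mathbb EF(\mathcal A(S))-F^*\ge\Omega\big(\mathcal R(\kappa)/(\log n)^{O(1)}\big).$$

**Remark 2.** By (1), taking $\beta=n^{-(q+1)}$ turns our upper bounds into bounds in expectation. Theorems 1 and 2 thus determine the minimax risk for smooth losses with a unique minimizer, subject to (2), up to powers of $\log(n/\delta)$. For $\theta\ge2-1/k$ they determine it with neither smoothness nor uniqueness.

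**Remark 3.** The instance $\frac1\theta\|w\|^\theta-\langle w,x\rangle$ of [1, 26] grows only quadratically near a nonzero minimizer, so it cannot treat $\theta<2$. We instead show a hidden vector at each noise level $2^{-j}$ with probability proportional to $2^{-j}$. All levels then contribute equally to the fingerprinting bound. Rare samples may be large, and together the levels produce growth with exponent $2-1/k$. At the smallest distances, growth comes from a codeword that the algorithm cannot decode.

## 6 Relax the Smoothness Assumption

Without smoothness, a single gradient no longer determines the minimizer. We can still aggregate independent non-private solutions, and this is optimal for $k=2$.

**Theorem 3.** Under Assumption 1 and $(\theta,\lambda)$-TNC with a unique minimizer, there is an $(\varepsilon,\delta)$-DP algorithm whose excess risk, with probability at least $1-\beta$, is

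$$\tilde O\Big(\frac{G^{q+1}}{\lambda^q}\,a_d\min\big\{a_d^q,\ \sqrt d\,(n\varepsilon)^{-q/2}\big\}\Big).$$

For $k=2$ this is $\tilde O(\mathcal R(\kappa))$, which matches Theorem 2 for every $\theta>1$.

## 7 Conclusion

We determined the minimax rate of smooth heavy-tailed DP-SCO under TNC with a unique minimizer. The restart rate stops being optimal at $\theta=2-1/k$. Algorithm 1 is information-theoretic, and we do not claim that it runs in polynomial time. For $\theta<2-1/k$, our bounds leave a gap when the minimizer is not unique, and for non-smooth losses when $k>2$.

## References

1. H. Asi, D. Levy, J. Duchi. Adapting to function difficulty and growth conditions in private optimization. NeurIPS, 2021.
2. H. Asi, D. Liu, K. Tian. Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions. NeurIPS, 2024.
3. Y. Benyamini, J. Lindenstrauss. *Geometric Nonlinear Functional Analysis*. AMS, 2000.
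4. M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
5. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
6. T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.
7. T. Cover, J. Thomas. *Elements of Information Theory*. Wiley, 2006.
8. C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
9. C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
10. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
11. P. Huber. Robust estimation of a location parameter. Ann. Math. Statist., 1964.
12. A. Juditsky, Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. Stochastic Systems, 2014.
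13. B. Kashin. The widths of certain finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR, 1977.
14. S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC, 2013.
15. M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math., 1934.
16. A. Lowy. Optimal rates for pure ε-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492, 2026.
17. A. Lowy, M. Razaviyayn. Private stochastic optimization with large worst-case Lipschitz parameter. ALT, 2023.
18. O. Mangasarian. A simple characterization of solution sets of convex programs. Oper. Res. Lett., 1988.
19. K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.
20. L. Ozarow, A. Wyner. Wire-tap channel II. AT&T Bell Labs Tech. J., 1984.
21. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
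22. G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge, 1989.
23. A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
24. A. Ramdas, A. Singh. Optimal rates for first-order stochastic convex optimization under Tsybakov noise condition. arXiv:1207.3012, 2012.
25. J. Su, L. Hu, D. Wang. Faster rates of private stochastic convex optimization. ALT, 2022.
26. D. Xu, M. Ding, Z. Xiang, J. Xu, D. Wang. Beyond ordinary Lipschitz constraints: Differentially private stochastic optimization with Tsybakov noise condition. TMLR, 2025.
27. P. Zhao et al. A Huber loss minimization approach to mean estimation under user-level differential privacy. NeurIPS, 2024.

## Appendix: Omitted Proofs

If a batch in one of the algorithms would be empty, then $n\varepsilon=\tilde O(1)$ and the claimed upper bound follows from (1). We therefore assume that all batches are nonempty.

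### Proof of Lemma 2

If $h(S)+\mathrm{Lap}(2/\varepsilon)\le2\ell/\varepsilon$, return $0$. Otherwise return $T(S)+\mathcal N(0,\sigma^2I_d)$ with $\sigma=8\Delta\sqrt\ell/\varepsilon$.

Let $S,S'$ be neighbors. If $\|T(S)-T(S')\|\le\Delta$, privacy follows by composing the Laplace and Gaussian mechanisms [8]. Otherwise $h(S)=h(S')=0$, and both runs return $0$ except with probability $e^{-\ell}\le\delta$.

If $h(S)\ge4\ell/\varepsilon$, the test fails with probability at most $e^{-\ell}$. The Gaussian noise has norm at most $\sigma(\sqrt d+\sqrt{2\ell})\le3\sigma\sqrt{d\ell}$ except with probability $e^{-\ell}$. ∎

### Proof of Lemma 3

Kirszbraun's theorem states that a Lipschitz map from any subset of $\mathbb R^d$ to $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same constant.

Let $X_0$ be a maximal subset of $X$ with pairwise distances at least $s$, and let $Y=\bigcup_{g\in X}\mathbb B(g,s)$. Every point of $X$ is within $s$ of a point of $X_0$, and every point of $Y$ is within $2s$ of one. Call a map $\Psi$ with domain $X_0\subseteq Y'\subseteq Y$ *admissible* if it equals $\psi$ on $X_0$ and

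$$\|\Psi(y)-\Psi(y')\|\le(r/s)\|y-y'\|\tag{3}$$

for all $y,y'\in Y'$ with $\|y-y'\|\le5s$. The restriction $\psi|_{X_0}$ is admissible.

An admissible map also satisfies (3) when $5s<\|y-y'\|\le10s$. To see this, choose $g,g'\in X_0$ within $2s$ of $y,y'$. Then $\|g-g'\|\le14s$, so $\|\Psi(y)-\Psi(y')\|\le2r+r+2r=5r$.

Hence, for any $y_0\in Y\setminus Y'$, the map is $(r/s)$-Lipschitz on all of $Y'\cap\mathbb B(y_0,5s)$. Kirszbraun's theorem gives a value at $y_0$ that keeps it admissible. By Zorn's lemma there is an admissible map on $Y$, and we extend it by zero.

By (3), this map is $(r/s)$-Lipschitz on $\mathbb B(g,s)$ for each $g\in X$. For $y$ in this ball, choose $g'\in X_0$ within $s$ of $g$. Then

$$\|\Psi(y)-\psi(g)\|\le\|\Psi(y)-\Psi(g')\|+\|\psi(g')-\psi(g)\|\le3r.\qquad∎$$

### Proof of Lemma 4

**Lemma 3 applies.** Let $g,g'\in X$ with $\|g-g'\|\le14s$. For $w'\in E(g')$ and $w=\Pi_{E(g)}(w')$,

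$$e_g(w')=\langle g,w'-w\rangle\le\langle g-g',w'-w\rangle\le14s\|w'-w\|.$$

Sharpness forces $\|w'-w\|<r_0$. By symmetry, the two faces are at Hausdorff distance at most $r_0$. This settles the case $\nu=1$.

For $\nu=2$, put $p=\psi(g)$ and $p'=\psi(g')$. Since $p'$ is within $r_0$ of $E(g)$, the projection inequality gives $\langle z-p,p'-p\rangle\le Rr_0$. Likewise $\langle z-p',p-p'\rangle\le Rr_0$. Adding the two gives $\|p-p'\|^2\le2Rr_0=r^2$.

**Privacy.** This follows from Lemma 2, which holds for every $T$.

**The optimal gradient lies in $X$.** We first use a sample-wise form of an observation in [18]. Fix $w^*\in\mathcal W_*$. The function

$$f(\cdot,x)-f(w^*,x)-\langle\nabla f(w^*,x),\cdot-w^*\rangle$$

is nonnegative on an open set containing $\mathcal W$. At any $w\in\mathcal W_*$ its expectation is at most $0$, by first-order optimality. So almost surely it vanishes at $w$, and then its gradient vanishes there too. Applying this to a countable dense subset shows that $\nabla f(\cdot,x)$ is almost surely constant on $\mathcal W_*$.

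Let $g^*$ be the common value of $\nabla F$ on $\mathcal W_*$. First-order optimality gives $\mathcal W_*\subseteq E(g^*)$. Put $t_0=(30s)^q\le r_0\le r$, so that $\alpha t_0^{2-\theta}=\alpha t_0/(30s)\le1$. If $t=\operatorname{dist}(w,\mathcal W_*)\le t_0$, then TNC and smoothness give

$$e_{g^*}(w)\ge t^\theta-\alpha t^2/2\ge t^\theta/2.$$

If $t\ge t_0$, apply this at distance $t_0$ along the segment from $\Pi_{\mathcal W_*}(w)$ to $w$. By linearity, $e_{g^*}(w)\ge t\,t_0^{\theta-1}/2=15st$. Thus $E(g^*)=\mathcal W_*$ and $g^*\in X$.

**Good datasets are stable.** Call $S$ *good* if $\|\nabla\hat F_S(w)-g^*\|\le s/2$ for all $w\in\mathcal W_*$. Let $S$ be good and $\bar w=\Pi_{\mathcal W_*}(w_0)$. Convexity of $\hat F_S$ gives $\langle\nabla\hat F_S(\bar w),w_0-\bar w\rangle\le0$. Hence $e_{g^*}(w_0)\le\frac s2\|w_0-\bar w\|$, and sharpness gives $\operatorname{dist}(w_0,\mathcal W_*)<r_0\le r$.

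If $\operatorname{dist}(w_j,\mathcal W_*)\le3r$, then $\|\nabla\hat F_S(w_j)-g^*\|\le s/2+3\alpha r\le s$. By Lemma 3, $w_{j+1}$ is then within $3r$ of $\psi(g^*)\in\mathcal W_*$. By induction, all these gradients stay in $\mathbb B(g^*,s)$, where $\Psi$ is $(r/s)$-Lipschitz.

Successive steps therefore shrink by the factor $\alpha r/s\le1/6$. So the iterates converge, and $\operatorname{dist}(T(S),\mathcal W_*)\le3r$. For the iterates $w'_j$ of a good neighbor $S'$,

$$\|w_{j+1}-w'_{j+1}\|\le\frac rs\Big(\alpha\|w_j-w'_j\|+\frac{2C}m\Big).$$

Passing to the limit gives $\|T(S)-T(S')\|\le3Cr/(sm)$.

**The sample is far from unstable datasets.** The definitions of $s$ and $C$ give

$$\frac{C\ell}{m\varepsilon}\le8s^{-\frac1{k-1}}\cdot\frac{s^\kappa}{c_0}=\frac{8s}{c_0}.\tag{4}$$

Truncation biases the gradient at $w^*$ by at most $\mathbb E[L\mathbf 1\{L>C\}]\le C^{1-k}=s/8$. The truncated gradients have norm at most $C$ and second moment at most $1$. By the Hilbert-space Bernstein inequality [21], their average is within $O(\sqrt{\ell/m}+C\ell/m)\le s/8$ of its mean, except with probability $e^{-\ell}$. The same bound holds on all of $\mathcal W_*$, because the sample gradients are constant there.

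Replacing at most $5\ell/\varepsilon$ samples changes $\nabla\hat F_S$ uniformly by at most $10C\ell/(m\varepsilon)\le s/4$. So all datasets within that distance of $S$ are good, and $h(S)\ge4\ell/\varepsilon$. By Lemma 2, the output is within $3r+72Cr\ell\sqrt d/(sm\varepsilon)=\Lambda r$ of $\mathcal W_*$. ∎

### Proof of Theorem 1

**Privacy.** Since $R_{\rm stop}\ge n^{-q}$, the loop has at most $I$ rounds. Every call is $(\varepsilon,\delta)$-DP, and the batches are disjoint.

**Excess risk.** We show that $\operatorname{dist}(z,\mathcal W_*)\le R$ throughout, provided that each call meets its guarantee. There are at most $n$ calls, so this proviso fails with probability at most $3ne^{-\ell}\le\beta$. The claim holds initially by (1).

In restart mode, the ball $\mathbb B(z,R)$ meets $\mathcal W_*$. By Lemma 1 and TNC, the new distance is at most $(BR)^{1/\theta}$. This is at most $R/2$ when $R\ge(2^\theta B)^q$.

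In stable mode we have $a_1\le s\le\tilde O(a_1)$ and $r\le2r_0^{1/\nu}$. For large $c$, condition (2) gives $12\alpha r_0^{1/\nu}\le s$. Thus Lemma 4 applies, and the new distance is at most $\Lambda r$. This is at most $R/2$ when $R\ge8\Lambda^\nu r_0$.

In both modes the last call has excess risk at most $BR_{\rm stop}$, with $B=\tilde O(a_d)$. This proves (i). For (ii), we have $C/s\le8a_1^{-\kappa}$ and $\sqrt d/(n\varepsilon)\le a_d^\kappa$, so $\Lambda=\tilde O((a_d/a_1)^\kappa)$. Therefore

$$BR_{\rm stop}=\tilde O\big(a_d\,a_1^q\,(a_d/a_1)^{\nu\kappa}\big).\qquad∎$$

### Proof of Corollary 1

By (1) and uniqueness, $D\le2$. Start Algorithm 2 from $R=D$, and define $I$ using $\bar\theta$. In the original units, the algorithm now depends on $(\theta,\lambda)$ only through its mode and one radius, namely $R_{\rm stop}$ in restart mode and $r_0$ in stable mode.

Run both modes with each radius $2^{-i}D$, $-1\le i<I$, on disjoint data. This gives $H=O(\log n)$ candidates and shrinks the batches by a logarithmic factor. If the correct radius is at most $2D$, some guess lies between it and twice it, and the preceding proof applies to that guess. Otherwise the run with $R_{\rm stop}=2D$ has error at most $BD$, which is within the claimed bound.

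Hold a knockout tournament among the candidates, using a fresh batch for each match. For $w\ne w'$, the variable $(f(w,x)-f(w',x))/\|w-w'\|$ is bounded in absolute value by $L(x)$. Truncate as in Algorithm 1, average, and add $\mathrm{Lap}(2C/(m\varepsilon))$. The result is $\varepsilon$-DP. By (4) and Bernstein's inequality, it is within $s$ of the mean except with probability $2e^{-\ell}$. Its sign decides the match.

Let $e$ and $e'$ be the excess risks of the winner and the loser. By TNC and uniqueness, $e\le e'+s(e^{1/\theta}+e'^{1/\theta})$. Hence $e\le\max\{2e',(4s)^{q+1}\}$. Over $\lceil\log_2H\rceil$ rounds we lose a factor $O(H)$ and an additive term $\tilde O(a_1^{q+1})$. ∎

### Proof of Theorem 2

Auxiliary symbols are local to this proof. For $u\in\mathbb R^N$ write $|u|=\|u\|/\sqrt N$. We need two lemmas.

**Lemma 5.** There is an absolute $c_1\in(0,1]$ such that, for every $N$, some map $\phi$ from $\mathbb R^N$ to the unit sphere of $\mathbb R^{4N}$ satisfies:

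- $\mathbb E\phi(u+\xi)=e^{-1/2}\phi(u)$ for $\xi\sim\mathcal N(0,I_N)$;
- $\|\phi(u)-\phi(u')\|\le|u-u'|$;
- $\|\phi(u)-\phi(u')\|\ge c_1|u-u'|$ whenever $|u-u'|\le c_1$.

*Proof.* By Kashin's theorem [13, 22], there are two orthonormal bases whose $2N$ vectors $\omega_l$ satisfy $\frac1{2N}\sum_l|\langle\omega_l,u\rangle|\ge2c_1|u|$ for all $u$, with $c_1$ absolute. Define $\phi(u)=(2N)^{-1/2}(e^{i\langle\omega_l,u\rangle})_l\in\mathbb C^{2N}\cong\mathbb R^{4N}$.

The first claim is the Gaussian characteristic function. For the others, use $|t|-t^2/2\le|e^{it}-1|\le|t|$ and $\frac1{2N}\sum_l\langle\omega_l,u\rangle^2=|u|^2$. These give the second claim directly. Since a root mean square is at least a mean, they also give $\|\phi(u)-\phi(u')\|\ge2c_1|u-u'|-|u-u'|^2/2$, which implies the third. ∎

**Lemma 6 (Coset code, as in [20]).** Let $V$ be a finite set with at least two elements, and let $M=8\lceil\log_2\#V\rceil$. There are disjoint nonempty sets $\mathcal C_v\subset\{\pm1\}^M$, $v\in V$, such that:

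- distinct words of $\bigcup_v\mathcal C_v$ differ in at least $M/100$ positions;
- for $y$ uniform on $\mathcal C_v$, any set of at most $M/100$ coordinates is jointly uniform.

*Proof.* Write $v$ with $M/8$ bits and append a key of $M/2$ bits. Apply a uniformly random $\mathbb F_2$-linear map into $\mathbb F_2^M$, and let $\mathcal C_v$ collect the images over all keys, read as sign vectors.

At most $2^{M/8}$ vectors have weight at most $M/100$, by the entropy bound [7]. So a nonzero input is mapped to such a vector with probability at most $2^{5M/8+M/8-M}\le1/4$. Similarly, some nonempty set of at most $M/100$ rows of the key submatrix sums to zero with probability at most $2^{M/8-M/2}\le1/8$. A map that avoids both events has both properties. ∎

**The code block.** Let $c_2=10^{-5}$. For $y\in\{\pm1\}^M$ we define a law $Q_y$ with mean $b_*y/\sqrt M$ and $k$-th norm moment $1$.

- *Case 1: $n^{-1/2}\ge(n\varepsilon)^{-1/\kappa}$.* Put $b_*=c_2/\sqrt n$. Draw independent signs with means $b_*y_l$, and divide the vector by $\sqrt M$.
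- *Case 2: otherwise.* Put $p=c_2/(n\varepsilon)$ and $b_*=p^{1/\kappa}$. Output $p^{-1/k}y/\sqrt M$ with probability $p$, and $0$ otherwise.

In both cases $b_*=\Theta(a_1)$. We record two facts about total variation (TV) distance.

(a) In Case 1, consider the $n$ observations of one coordinate. Their laws under $y_l=1$ and $y_l=-1$ are within TV distance $2c_2$, by Pinsker's inequality.

(b) In Case 2, replacing all $n$ code blocks by zero changes $c_2/\varepsilon$ samples in expectation. Each changed sample moves the output law of $\mathcal A$ by at most $e^\varepsilon-1+\delta\le3\varepsilon$. The total change is at most $3c_2$.

**Small dimension.** Let $c_3$ be a large absolute constant. If $d<c_3\log n$, then $\mathcal R(\kappa)\le a_1^{q+1}(\log n)^{O(1)}$. Use the laws $Q_{\pm1}$ with $M=1$ on the interval $[-b_*^q/2,b_*^q/2]$. The excess risk at distance $t\le b_*^q$ from the minimizer is $b_*t\ge t^\theta$, so TNC holds. By (a) or (b), the two output laws are within TV distance $6c_2$. Hence one of them has risk $\Omega(b_*^{q+1})$.

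From now on $N=\lfloor d/(c_3\log n)\rfloor\ge1$.

**The instances.** Let $J=\lceil\log_2n\rceil$ and $Z=J+2$. For $0\le j\le J$ put

$$\sigma_j=\frac{2^{1-j}}{c_1},\qquad p_j=\frac{2^{-j}\sqrt N}{24Zn\varepsilon},\qquad b_0=p_0^{1/\kappa}.$$

Let $V\subset[-1,1]^N$ be a grid that approximates every point of the cube to within $\gamma=10^{-3}2^{-J}(n^3Z)^{-1/2}$ in each coordinate, with $\log\#V=O(N\log n)$. Apply Lemma 6 to $V$.

For $v\in V$ and $y\in\mathcal C_v$, a sample from $P_{v,y}$ is $x=Z^{-1}(x^0,\dots,x^J,x^*)$, where

$$x^j=\chi_j\,p_j^{-1/k}\,\phi(v/\sigma_j+\xi_j),\qquad\chi_j\sim\mathrm{Ber}(p_j),\quad\xi_j\sim\mathcal N(0,I_N),\quad x^*\sim Q_y,$$

and all these variables are independent. Minkowski's inequality gives Assumption 1. The dimension $4N(J+1)+M$ is at most $d$ for large $c_3$, and we pad with zeros.

For a small constant $c_4>0$, let

$$\eta=c_4/Z^2,\qquad r=(\eta b_*)^q,\qquad U=(b_0/b_*)^{\min\{q,\kappa\}}.$$

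Since $b_0\le1$, $b_*=\Omega(n^{-1/2})$ and $\kappa\le2$, we have $U=O(n)$. Let $\mathcal W$ be the convex hull of the points

$$w_{v,y}=r\Big(\big(Z^{-1}U2^{-j}\phi(v/\sigma_j)\big)_{j=0}^J,\ y/\sqrt M\Big),\qquad v\in V,\ y\in\mathcal C_v.$$

**Verification of TNC.** Fix distinct labels $(v,y)$ and $(v',y')$, and let $\tau=|v-v'|\le2$. Lemma 5 gives

$$\|w_{v',y'}-w_{v,y}\|\le r(U\tau+2).\tag{5}$$

Let $F$ be the risk under $P_{v,y}$. For unit vectors, $\langle a,a-a'\rangle=\frac12\|a-a'\|^2$. Hence the gap $F(w_{v',y'})-F(w_{v,y})$ equals

$$\frac r{2Z}\Big(\frac{b_*\|y-y'\|^2}M+\frac U{\sqrt e\,Z}\sum_{j=0}^Jp_j^{1/\kappa}2^{-j}\|\phi(v/\sigma_j)-\phi(v'/\sigma_j)\|^2\Big).$$

Lemma 6 gives $\|y-y'\|^2\ge M/25$. If $\tau>1/n$, choose $j\le J$ with $2^{-j}<\tau\le2^{1-j}$. Then $\tau/\sigma_j\in(c_1/2,c_1]$, so the feature distance at level $j$ is at least $c_1^2/2$. Thus, for an absolute $c_5>0$,

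$$F(w_{v',y'})-F(w_{v,y})\ge\frac{c_5r}{Z^2}\big(b_*+b_0U\tau^{1+1/\kappa}\mathbf 1\{\tau>1/n\}\big).\tag{6}$$

We claim that the right side of (6) is at least the $\theta$-th power of the right side of (5), once $c_4$ is small. Note that $r^\theta=\eta b_*r$.

If $\tau\le\max\{1/U,1/n\}$, then (5) is $O(r)$, and the first term of (6) suffices.

Otherwise the $\theta$-th power of (5) is at most $3^\theta\eta b_*r(U\tau)^{1+1/q}$. It then suffices to show that

$$b_*(U\tau)^{1/q}\le2^{1/q}b_0\tau^{1/\kappa}.$$

For $q\ge\kappa$, the left side is at most $b_*(U\tau)^{1/\kappa}=b_0\tau^{1/\kappa}$, because $U\tau>1$. For $q<\kappa$, it equals $b_0\tau^{1/q}$, and we use $\tau\le2$. This proves the claim.

Since $F$ is linear and $\|\cdot\|^\theta$ is convex, the inequality $F(w)-F(w_{v,y})\ge\|w-w_{v,y}\|^\theta$ extends to all of $\mathcal W$. So TNC holds, and $w_{v,y}$ is the unique minimizer.

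**Reduction to estimation.** Draw $u$ uniformly from $[-1,1]^N$ and round it to $v\in V$. Draw $y$ uniformly from $\mathcal C_v$, and run $\mathcal A$ on $S\sim P_{v,y}^n$. Write its output as a convex combination of the points that generate $\mathcal W$, and sample a label $(\hat v,\hat y)$ with those weights. This is post-processing, and by linearity it preserves the expected risk.

We modify this experiment in two ways, and bound the change in the law of $\hat v$ given $u$.

First, we make the code blocks independent of $u$. In Case 2 we set them to zero and use (b). In Case 1, fact (a) shows that the two laws of each coordinate share a common component of weight $1-2c_2$. So the blocks can be generated by reading $y$ only on a random set of coordinates, chosen independently of $y$, of expected size $2c_2M$. By Markov's inequality, this set has more than $M/100$ elements with probability at most $0.002$. Otherwise the coordinates read are uniform, by Lemma 6. We may therefore replace $y$ by a uniform sign vector at a TV cost of $0.002$.

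Second, we replace each $v/\sigma_j+\xi_j$ by $u/\sigma_j+\xi_j$. This shifts a standard Gaussian vector by at most $\sqrt{nZN}\,\gamma/\sigma_J\le0.001$, since $N\le n^2$. The TV cost is at most $0.001$.

**Fingerprinting.** Consider the modified experiment. The score of sample $i$ with respect to $u$ is $\Sigma_i=\sum_j\chi_{ij}\xi_{ij}/\sigma_j$. Let $W=\operatorname{diag}((1-u_l^2)/2)$. Integration by parts in each coordinate of $u$ gives

$$\mathbb E\langle u,\hat v\rangle=\sum_l\mathbb E\Big[\frac{1-u_l^2}2\,\partial_l\mathbb E[\hat v_l\mid u]\Big]=\sum_{i=1}^n\mathbb ET_i,\qquad T_i=\langle W\hat v,\Sigma_i\rangle.$$

Let $T_i'$ be the same statistic, but with $\hat v$ computed after setting the blocks $x^0,\dots,x^J$ of sample $i$ to zero. Given $u$, that estimate is independent of $\Sigma_i$. Put $\mu=\sum_jp_j/\sigma_j\le\sqrt N/(48n\varepsilon)$. Since $\|W\hat v\|\le\sqrt N/2$, we have $\mathbb ET_i'=0$ and $\mathbb E|T_i'|\le\mu\sqrt N/2$. Both statistics are bounded in absolute value by $\sqrt N\|\Sigma_i\|/2$, whose mean is at most $\mu N/2$.

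Condition on $u$ and on all variables that generate the data, and apply DP to the positive and negative parts of the statistic. Averaging gives

$$\mathbb ET_i\le\mathbb ET_i'+(e^\varepsilon-1)\mathbb E|T_i'|+\delta\mu N\le2\varepsilon\mu\sqrt N,$$

where we used $\delta\sqrt N\le\sqrt d/n\le\varepsilon$. Hence $\mathbb E\langle u,\hat v\rangle\le N/24$, and $\mathbb E|\hat v-u|^2\ge\frac13-\frac1{12}=\frac14$.

All these squared distances are at most $4$. Undoing the two modifications and the rounding gives $\mathbb E|\hat v-v|^2\ge\frac14-0.012-4\gamma\ge0.23$ in the original experiment. Therefore $\mathbb P(|\hat v-v|>1/4)\ge0.04$. By (6), the average risk is at least

$$\Omega\Big(\frac{r(b_*+b_0U)}{Z^2}\Big)=\Omega\Big(Z^{-2q-2}\,b_*^{q+1}\,(1+b_0/b_*)^{1+\min\{q,\kappa\}}\Big).$$

Since $b_*=\Theta(a_1)$ and $b_*+b_0\ge a_d/(\log n)^{O(1)}$, the theorem follows. ∎

### Proof of Theorem 3

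The first term of the minimum is Theorem 1(i). We give an algorithm for the second term, and run whichever has the smaller bound.

Split half of the data into $K=\lceil60\ell/\varepsilon\rceil$ groups. On each group, run steps 1–3 of Algorithm 2 in restart mode with $\rho=d$, so that $B=\tilde O((n\varepsilon)^{-1/2})$. These runs are not released. By the proof of Theorem 1, with probability at least $1-\beta/2$ their final centers $y_1,\dots,y_K$ all lie within a known radius $r=\tilde O((n\varepsilon)^{-q/2})$ of the minimizer $w^*$. Fix the random seeds of the runs, so that changing one sample changes at most one center.

Let $\varphi$ be the Huber function [11] with $\nabla\varphi=\Pi_{\mathbb B(0,4r)}$. Let $T(S)$ be the least-norm minimizer of $\Phi(w)=\sum_b\varphi(w-y_b)$.

Suppose that at least $0.9K$ centers lie in $\mathbb B(w^*,r)$. Then $\Phi$ is $0.9K$-strongly convex on $\mathbb B(w^*,3r)$, and $\|\nabla\Phi(w^*)\|\le1.4Kr$. So its minimizer is unique and lies within $2r$ of $w^*$. For two such neighboring datasets, the gradients of $\Phi$ differ by at most $8r$ everywhere, so the minimizers differ by at most $9r/K$.

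Since $0.1K\ge4\ell/\varepsilon+1$, the sample satisfies $h(S)\ge4\ell/\varepsilon$ for $\Delta=9r/K$. By Lemma 2, $\mathrm{PTR}(T,\Delta)$ is $(\varepsilon,\delta)$-DP and returns a point within $6r\sqrt d$ of $w^*$. Project this point onto $\mathcal W$, and run Solve with that radius on the other half of the data. The whole procedure is $(\varepsilon,\delta)$-DP. With probability at least $1-\beta$, its excess risk is $\tilde O(a_d\,r\sqrt d)$.

For $k=2$ we have $\kappa=2$, $a_1=\Theta((n\varepsilon)^{-1/2})$ and $a_d=\Theta(d^{1/4}a_1)$. The bound is then $\tilde O(\mathcal R(\kappa))$. ∎
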